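# Optimal evaluation complexity of reaching a Pareto critical point without worsening any objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** Descent methods for multiobjective optimization return an approximately critical point at which no objective is worse than at the start. We determine, up to absolute constants, how many evaluations this task requires in the worst case over all dimensions. There are $m\ge2$ possibly nonconvex objectives. Each has an $L$-Lipschitz gradient and starts at most $\Delta$ above its infimum, and one evaluation returns the value and gradient of one objective. For a criticality tolerance $\varepsilon$, suppose that $N=L\Delta/\varepsilon^2$ exceeds an absolute constant. The deterministic complexity is $\Theta(mN)$, so steepest descent is optimal among deterministic methods. The randomized complexity is $\Theta(\sqrt m\,N+m\sqrt N)$, with no logarithmic factors. It is attained by a restarted variable-metric method that knows $L$ and $\Delta$ and never returns an incorrect point. The lower bounds persist if every objective may worsen by $\Delta/40$.

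**Keywords:** nonconvex vector optimization; oracle complexity; lower bounds; variable metric; restart; variance reduction

**Mathematics Subject Classification:** 90C26, 90C29, 90C60

## 1. Introduction

Vector optimization is often used to improve an existing design $x_0$ without sacrificing any criterion. The criteria may be load cases, scenarios or groups of users, each requiring its own computation. The relevant cost is then the number of evaluations of individual criteria.

We study this cost for the problem

$$\min_K F(x),\qquad x\in\mathbb R^n,\qquad K=\mathbb R^m_+, \tag{1.1}$$

where the components of $F=(f_1,\dots,f_m)^T$ are smooth and possibly nonconvex. Let $\omega_F(x)$ be the distance from the origin to the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. It vanishes exactly at the $K$-critical points. The task is to find $x$ with

$$\omega_F(x)\le\varepsilon\qquad\text{and}\qquad F(x)\preceq_K F(x_0). \tag{1.2}$$

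The second requirement is the characteristic guarantee of descent methods. Without it, one could run gradient descent on $f_1$ and ignore the other objectives.

The basic method for (1.2) is vector steepest descent [2, 3]. It takes $O(\varepsilon^{-2})$ iterations [4], and therefore $O(m\varepsilon^{-2})$ evaluations. Vector conjugate gradient methods [5] try to reduce the work by reusing past information. Zhang, Gao and He [1] combine this idea with restarts and a variable metric. They prove an $O(\varepsilon^{-2})$ iteration bound when the step lengths stay away from zero, and they compare evaluation counts on problems with up to 1000 objectives. Their work raises the question of how many evaluations such devices, or any others, can save when $m$ is large.

The scalar lower bound [6] and its multiobjective counterparts [7] address the dependence on $\varepsilon$, but not the factor $m$. Cheaper iterations have been obtained by incremental updates [8], smooth scalarization [9] and alternation between objectives [10]. In particular, the query bound in [8] is independent of $m$. These guarantees concern criticality or a scalarized objective, rather than both requirements in (1.2).

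More is known for a single average of $m$ functions. Recursive gradient estimators [11, 12] find a stationary point with $O(m+\sqrt m\,\varepsilon^{-2})$ evaluations. Optimality for individually smooth components was left open in [13] and proved recently by Peng, Tang and Jia [14]. In the convex case, Woodworth and Srebro [15] separated deterministic from randomized methods for sums, and Carmon et al. [16] minimized a maximum of many functions by sampling inside small balls.

These results do not settle (1.2), for two reasons. First, a stationary point of the average may worsen some objectives, and a sample can miss the one objective that is about to deteriorate. Second, criticality may be certified by any convex combination of the gradients, so a hard instance must exclude all combinations at once.

Let $m\ge2$. Suppose that each $f_i$ has an $L$-Lipschitz gradient and satisfies $f_i(x_0)-\inf f_i\le\Delta$, and that $N=L\Delta/\varepsilon^2$ exceeds an absolute constant. With the dimension unrestricted, the contributions are as follows.

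(1) A randomized algorithm that knows $L$ and $\Delta$ solves (1.2) with $O(\sqrt m\,N+m\sqrt N)$ expected evaluations, and its output is always correct. This improves the bound for steepest descent by a factor of order $\min\{\sqrt m,\sqrt N\}$.

(2) Every randomized algorithm with success probability at least $2/3$ needs $\Omega(\sqrt m\,N+m\sqrt N)$ evaluations in the worst case. No restriction is placed on the query points.

(3) Every deterministic algorithm needs $\Omega(mN)$ evaluations in the worst case. Thus no deterministic choice of conjugate parameters, restarts, metrics or line searches improves on steepest descent by more than a constant factor on this class.

Section 2 fixes the model. Section 3 describes the algorithm, and Section 4 analyses it. Section 5 proves the lower bounds and states the combined result, Theorem 5.3. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $JF$ for the Jacobian, and $[m]=\{1,\dots,m\}$. For a positive definite matrix $U$, put $\|d\|_U=(d^TUd)^{1/2}$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

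### 2.1. Criticality and the steepest descent direction

**Assumption 2.1.** For every $i\in[m]$, the gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$, and $f_i(x)\ge f_i(x_0)-\Delta$ for all $x$.

Let $\mathcal L=\{x\mid F(x)\preceq_KF(x_0)\}$. The steepest descent direction $v(x)$ is the negative of the element of least norm in the convex hull of the gradients. Hence $\|v(x)\|=\omega_F(x)$. The following facts are standard.

**Lemma 2.1.**

(1) *For all $i$, $\langle\nabla f_i(x),v(x)\rangle\le-\omega_F(x)^2$.*

(2) *If $\langle\nabla f_i(x),d\rangle\le-a<0$ for all $i$, then $\omega_F(x)\ge a/\|d\|$.*

(3) *Under Assumption 2.1, $f_i(x+v(x)/L)\le f_i(x)-\omega_F(x)^2/(2L)$ for all $i$, and $\|\nabla f_i\|^2\le2L\Delta$ on $\mathcal L$.*

*Proof.* Part (1) is the variational inequality for the projection of the origin onto the convex hull. For (2), take the inner product of $-v(x)$ with $d$. The descent lemma and (1) give the first claim in (3). The second follows from $\inf f_i\le f_i(x)-\|\nabla f_i(x)\|^2/(2L)$. □

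### 2.2. The evaluation model

An algorithm is given $n,m,L,\Delta,\varepsilon$ and $x_0$. In one *evaluation*, or query, it chooses $i\in[m]$ and $x\in\mathbb R^n$ and receives $f_i(x)$ and $\nabla f_i(x)$. Other computation is not counted.

Let $Q_{\rm det}$ be the least $Q$ such that, in every dimension, some deterministic algorithm solves (1.2) with at most $Q$ evaluations for every $F$ satisfying Assumption 2.1. Define $Q_{\rm ran}$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every such $F$.

Replacing $F(x)$ by $aF(x_0+x/b)$, with $a,b>0$, changes $(L,\Delta,\varepsilon)$ into $(aL/b^2,a\Delta,a\varepsilon/b)$. Both complexities therefore depend only on $m$ and $N=L\Delta/\varepsilon^2$, and they are nondecreasing in $N$. By Lemma 2.1(3), steepest descent gives

$$Q_{\rm det}(m,N)\le m(2N+1). \tag{2.1}$$

## 3. Algorithm description

In Sections 3 and 4 we assume $N\ge1$ and rescale so that $L=1$ and $\Delta=1/2$. Then $\varepsilon<1$. Define the *slacks*

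$$s_i(x)=f_i(x_0)-f_i(x),\qquad \mathcal L^\circ=\{x\mid s_i(x)>0\text{ for all }i\}.$$

By Assumption 2.1 and Lemma 2.1(3),

$$0\le s_i\le\tfrac12,\qquad\|\nabla s_i\|\le1\qquad\text{on }\mathcal L. \tag{3.1}$$

As in classical interior methods [17], the algorithm works with a sequence of barrier functions. It estimates their gradients by the recursion of [11] and takes normalized steps as in [12]. The barrier is split into levels, so that the few objectives with small slack can be sampled more often than the rest. A variable metric makes the costs of the successive barriers summable.

### 3.1. A multilevel barrier

Fix $A=2^{16}$, $B=2^7$, $C_1=4BA^3$ and $\pi(u)=\max\{1-u,0\}^2$. For a scale $\sigma>0$, put $\sigma_j=2^{-j}\sigma$ and

$$P_\sigma(x)=\sum_{j\ge0}\frac{A^j}{m}\sum_{i=1}^m\pi\!\left(\frac{s_i(x)}{\sigma_j}\right),\qquad x\in\mathcal L^\circ. \tag{3.2}$$

The sum is locally finite. Call $x$ *safe* if $x\in\mathcal L^\circ$ and $P_\sigma(x)\le B$. Put $m_j=C_1mA^{-j}$, and let $j_*$ be the least integer with $m_{j_*}<1$.

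**Lemma 3.1.**

(1) *On $\mathcal L^\circ$ we have $P_{2\sigma}\le1+AP_\sigma$. If $\sigma\ge1$, then $P_\sigma\ge1/4$.*

(2) *If $x$ is safe, then for every $j\ge0$ at most $m_j$ indices satisfy $s_i(x)\le4\sigma_j$. Moreover, $s_i(x)>4\sigma_{j_*}$ for all $i$, and $\sum_is_i(x)^{-2}=O(m/\sigma^2)$.*

*Proof.* Shifting $j$ gives $P_{2\sigma}=\frac1m\sum_i\pi(s_i/(2\sigma))+AP_\sigma$. If $\sigma\ge1$, then $\pi(s_i/\sigma)\ge1/4$ by (3.1). This proves (1).

The count in (2) is trivial for $j<3$. For $j\ge3$, each index with $s_i\le4\sigma_j=\sigma_{j-3}/2$ contributes at least $A^{j-3}/(4m)$ to $P_\sigma$, which gives the count. Taking $j=j_*$ gives the lower bound on the slacks. Finally, grouping the slacks dyadically yields

$$\sum_is_i^{-2}\le\sigma^{-2}\Big(m+\sum_{j\ge0}4^{j+1}m_j\Big)=O(m/\sigma^2).\qquad\square$$

From now on let $\varepsilon\le\sigma<2$. The function to be decreased is

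$$\Phi=P_\sigma+\frac1m\sum_{i=1}^m\Big(\frac12-s_i\Big),\qquad\text{so that}\qquad P_\sigma\le\Phi\le P_\sigma+\frac12 .$$

Write $\Phi=\sum_{i,j}\phi_{ij}$, where $\phi_{ij}=\frac{A^j}m\pi(s_i/\sigma_j)$ for $j\ge1$ and $\phi_{i0}=\frac1m[\pi(s_i/\sigma)+\frac12-s_i]$.

### 3.2. Variable metric

Given a restart point $\bar y$, we use a metric of Gauss–Newton type:

$$R=\sigma^{2/3},\qquad\nu=R^2+\frac\varepsilon\sigma,\qquad U=I+\frac1{m\nu}JF(\bar y)^TJF(\bar y). \tag{3.3}$$

Since $U\succeq I$, we have $\|d\|_{U^{-1}}\le\|d\|\le\|d\|_U$. The next lemma shows that a nearly stationary point of $\Phi$ either solves (1.2) or has a small barrier value.

**Lemma 3.2.** *Let $y\in\mathcal L^\circ$ and $\|y-\bar y\|\le R$. If $\|\nabla\Phi(y)\|_{U^{-1}}\le\varepsilon/(2A\sigma)$, then $\omega_F(y)\le\varepsilon$ or $P_\sigma(y)\le1/A$.*

*Proof.* Suppose that both conclusions fail. Let $u=v(y)/\|v(y)\|$ and $a_i=\langle\nabla s_i(y),u\rangle$, and let $\bar a$ be the mean of the $a_i$. By Lemma 2.1(1) and (3.1), $\varepsilon\le a_i\le1$. Since $-\pi'\ge2\pi$ on $[0,\infty)$,

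$$-\langle\nabla\Phi(y),u\rangle\ge\frac{2\varepsilon}\sigma P_\sigma(y)+\bar a\ge\frac{2\varepsilon}{3A\sigma}\Big(3+\frac{2\bar a\sigma}{\varepsilon}\Big).$$

On the other hand, $|\langle\nabla s_i(\bar y),u\rangle|\le a_i+R$, so

$$\|u\|_U\le\|u\|_U^2\le1+\frac{2(\bar a+R^2)}\nu\le3+\frac{2\bar a\sigma}\varepsilon .$$

Hence $\|\nabla\Phi(y)\|_{U^{-1}}\ge2\varepsilon/(3A\sigma)$, a contradiction. □

The variation of the gradients at level $j$ will be measured by

$$\Lambda_j=10\sqrt{C_1}\;\frac{4^jA^{3j/4}\nu^{1/4}}{\sqrt m\,\sigma^2}. \tag{3.4}$$

**Lemma 3.3.** *Let $y$ be safe and $\|d\|_U\le h\le\sigma_{j_*}$. Suppose that the segment $[y,y+d]$ lies within distance $R$ of $\bar y$. Then the following hold.*

(1) *The segment lies in $\mathcal L^\circ$, and every $s_i$ is $1$-Lipschitz on it. On the segment, $\nabla\phi_{ij}=0$ if $j>j_*$, and also if $1\le j\le j_*$ and $s_i(y)>2\sigma_j$.*

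(2) *For $0\le j\le j_*$, $\ \sum_i\|\nabla\phi_{ij}(y+d)-\nabla\phi_{ij}(y)\|^2\le h^2\Lambda_j^2$.*

(3) *$\Phi(y+d)\le\Phi(y)+\langle\nabla\Phi(y),d\rangle+7C_1h^2/\sigma_{j_*}^2$.*

*Proof.* All slacks at $y$ exceed $4\sigma_{j_*}$. By (3.1), they change by at most $h$ as long as the segment stays in $\mathcal L$. By continuity, they exceed $3\sigma_{j_*}$ on the whole segment, and (1) follows. In particular, the set $I_j$ of indices $i$ for which $\nabla\phi_{ij}$ is not identically zero on the segment has at most $m_j$ elements.

On $[0,\infty)$, the function $\pi'$ is $2$-Lipschitz and $|\pi'|\le2$. For $y'$ on the segment, this gives

$$\|\nabla\phi_{ij}(y')-\nabla\phi_{ij}(y)\|\le\frac{2A^j}{m\sigma_j^2}\Big(|s_i(y')-s_i(y)|+2\sigma\|y'-y\|\Big). \tag{3.5}$$

The additional term in $\phi_{i0}$ is covered because $\sigma<2$. The right-hand side is at most $10A^j\|y'-y\|/(m\sigma_j^2)$. Summing over $i\in I_j$ and $j\le j_*$ yields

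$$\|\nabla\Phi(y')-\nabla\Phi(y)\|\le14C_1\sigma_{j_*}^{-2}\|y'-y\|,$$

and integration proves (3).

For (2), let $D_i=s_i(y+d)-s_i(y)$. Then $|D_i|\le h$ and $|D_i|\le|\langle\nabla s_i(\bar y),d\rangle|+Rh$. By (3.3), the second bound implies $\sum_iD_i^2\le4m\nu h^2$. Therefore

$$\sum_{i\in I_j}D_i^2\le h^2\min\{m_j,4m\nu\}\le2h^2m\sqrt{C_1\nu}\,A^{-j/2}.$$

Since $\sigma^2\le3\sqrt\nu$, we obtain

$$\sum_{i\in I_j}(|D_i|+2\sigma h)^2\le2\sum_{i\in I_j}D_i^2+8\sigma^2h^2m_j\le25C_1h^2m\sqrt\nu\,A^{-j/2}.$$

Combining this estimate with (3.5) proves (2). □

### 3.3. The algorithm

At scale $\sigma$, set

$$\delta=\frac{\varepsilon}{2^{11}A\sigma},\qquad h=\min\Big\{\sigma_{j_*},\ R,\ \frac{\delta\sigma_{j_*}^2}{7C_1},\ \min_{0\le j\le j_*}\frac{\delta}{2^j\Lambda_j}\Big\},$$

$$p_j=\Big\lfloor\frac{\delta}{2^j\Lambda_jh}\Big\rfloor,\qquad T=\Big\lceil\frac1{\delta h}\Big\rceil,\qquad E_\sigma=\frac{\sqrt m\,\nu^{1/4}}{\varepsilon^2}+\frac{m\,\sigma^{1/3}}{\varepsilon}.$$

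Then $p_j\ge1$ and $1\le\delta hT\le2$. Let $C_2$ be the absolute constant in Lemma 4.2 below.

**Algorithm 3.1. One trial at scale $\sigma$ from a point $y_0$**

**Step 0.** Evaluate all objectives at $y_0$. Set $G_j=\sum_i\nabla\phi_{ij}(y_0)$ for $0\le j\le j_*$, and set $k=0$.

**Step 1.** If $k$ is a multiple of $\lfloor R/h\rfloor$, restart: evaluate all objectives at $y_k$, set $\bar y=y_k$, form $U$, and set the anchor points $w_i=y_k$ for all $i$.

**Step 2.** For every $i$, compute from stored data

$$\hat s_i=s_i(w_i)+\langle\nabla s_i(w_i),y_k-w_i\rangle-\tfrac12\|y_k-w_i\|^2 .$$

If $\hat s_i<\|y_k-w_i\|^2$, evaluate $f_i$ at $y_k$ and set $w_i=y_k$ and $\hat s_i=s_i(y_k)$. Then put $W_0=[m]$ and $W_j=\{i\mid\hat s_i\le2\sigma_j\}$ for $1\le j\le j_*$.

**Step 3.** Let $G=\sum_jG_j$. Set $d_k=-hU^{-1}G/\|G\|_{U^{-1}}$, with $d_k=0$ if $G=0$, and set $y_{k+1}=y_k+d_k$.

**Step 4.** Update each $G_j$ as follows. If $p_j$ divides $k+1$, set $G_j=\sum_{i\in W_j}\nabla\phi_{ij}(y_{k+1})$. Otherwise, select each $i\in W_j$ independently with probability $1/p_j$, and for each selected $i$ add

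$$p_j\big(\nabla\phi_{ij}(y_{k+1})-\nabla\phi_{ij}(y_k)\big)$$

to $G_j$. Each gradient in this step costs one evaluation.

**Step 5.** Increase $k$ by one. If $k<T$, go to Step 1. Otherwise, return $y_{k^*}$ with $k^*$ uniform on $\{0,\dots,T-1\}$.

The trial has a budget of $8C_2E_\sigma$ evaluations. If it would exceed the budget, it stops and returns $y_0$.

**Algorithm 3.2. The complete method**

**Step 0.** Starting from $x=x_0$, repeat $x\leftarrow x+v(x)$ until $\omega_F(x)\le\varepsilon$ or $\min_is_i(x)\ge\varepsilon$. In the first case, output $x$ and stop. Otherwise, set $\sigma=\varepsilon$.

**Step 1.** Run Algorithm 3.1 from $y_0=x$, and evaluate all objectives at the returned point $y$.

**Step 2.** If $y\in\mathcal L^\circ$ and $\omega_F(y)\le\varepsilon$, output $y$ and stop.

**Step 3.** If $y\in\mathcal L^\circ$ and $P_\sigma(y)\le1/A$, set $x=y$ and double $\sigma$. In either case, go to Step 1.

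## 4. Complexity of the algorithm

Consider a trial started at $y_0\in\mathcal L^\circ$ with $P_\sigma(y_0)\le2$. In Lemmas 4.1 and 4.2 the budget is ignored. Let $\kappa$ be the first $k<T$ for which $y_k$ is not safe, and let $\kappa=T$ if there is none. This is a stopping time, and Lemma 3.3 applies to every step with $k<\kappa$. Denote by $U_k$ and $e_k=G-\nabla\Phi(y_k)$ the metric and the error in Step 3 of iteration $k$.

**Lemma 4.1.** *In every iteration $k<\kappa$ we have $|W_j|\le m_j$. Moreover, $\mathbb E[\|e_k\|\mathbf 1_{k<\kappa}]\le2\delta$ for every $k<T$.*

*Proof.* Smoothness gives

$$\hat s_i\le s_i(y_k)\le\hat s_i+\|y_k-w_i\|^2. \tag{4.1}$$

Thus, for $k<\kappa$, we have $\hat s_i\le s_i(y_k)\le2\hat s_i$ after Step 2. For $j\ge1$ it follows that

$$\{i\mid s_i(y_k)\le2\sigma_j\}\subseteq W_j\subseteq\{i\mid s_i(y_k)\le4\sigma_j\}.$$

Lemma 3.1 bounds $|W_j|$. By Lemma 3.3(1), no index outside $W_j$ contributes to level $j$ at $y_k$ or $y_{k+1}$.

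Consequently, before time $\kappa$, the error in $G_j$ is reset to zero every $p_j$ steps. Each other step adds an increment with conditional mean zero. By independence of the selections and Lemma 3.3(2), its conditional second moment is at most $p_jh^2\Lambda_j^2$. The increments stopped at $\kappa$ are orthogonal in $L^2$. Hence the level-$j$ error at time $k$, multiplied by $\mathbf 1_{k<\kappa}$, has second moment at most $p_j^2h^2\Lambda_j^2\le4^{-j}\delta^2$. Take square roots and sum over $j$. □

**Lemma 4.2.** *There is an absolute constant $C_2$ such that Step 0 and the iterations $k<\kappa$ use at most $C_2E_\sigma$ evaluations in expectation.*

*Proof.* Note that $hT=O(\sigma/\varepsilon)$ and $\sigma^{1/3}/\varepsilon\ge1$. Steps 0 and 1 therefore use $O(m+mhT/R)=O(m\sigma^{1/3}/\varepsilon)$ evaluations.

The expected cost of Step 4 is at most

$$\sum_j\frac{3Tm_j}{p_j}\le\frac{12}{\delta^2}\sum_j2^jm_j\Lambda_j=O\Big(\frac{\sqrt m\,\nu^{1/4}}{\varepsilon^2}\Big)\sum_j8^jA^{-j/4}.$$

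The last sum is at most $2$, because $A^{1/4}=16$.

It remains to treat Step 2. Suppose that it evaluates $f_i$ in iteration $k<\kappa$. Let $s=s_i(y_k)$, and let $k'<k$ be the iteration in which $w_i$ was last set. By (4.1),

$$s<2\|y_k-y_{k'}\|^2\le2R^2,\qquad\text{so}\qquad(k-k')h>\sqrt{s/2}\ge s.$$

The last $\lceil s/h\rceil$ indices $l\le k$ thus lie in $(k',k]$. They satisfy $s_i(y_l)\le2s$ by Lemma 3.3(1). Therefore

$$\sum_{k'<l\le k}\frac h{s_i(y_l)^2}\ge\frac1{4s}\ge\frac1{8R^2}.$$

For fixed $i$, the intervals $(k',k]$ are disjoint. By Lemma 3.1(2), the total cost of Step 2 is at most

$$8R^2h\sum_{l<\kappa}\sum_is_i(y_l)^{-2}=O\Big(\frac{R^2hTm}{\sigma^2}\Big)=O\Big(\frac{m\sigma^{1/3}}\varepsilon\Big).\qquad\square$$

**Lemma 4.3.** *With probability at least $5/8$, the trial with its budget returns a point $y\in\mathcal L^\circ$ such that $\omega_F(y)\le\varepsilon$ or $P_\sigma(y)\le1/A$.*

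*Proof.* First ignore the budget. For $k<\kappa$, Step 3 gives

$$\langle\nabla\Phi(y_k),d_k\rangle\le-h\|\nabla\Phi(y_k)\|_{U_k^{-1}}+2h\|e_k\|.$$

By the choice of $h$, the remainder in Lemma 3.3(3) is at most $h\delta$. Since $\Phi(y_0)\le3$, summation gives

$$\Phi(y_\kappa)+h\sum_{k<\kappa}\|\nabla\Phi(y_k)\|_{U_k^{-1}}\le X:=3+h\sum_{k<\kappa}(2\|e_k\|+\delta). \tag{4.2}$$

Here $y_\kappa\in\mathcal L^\circ$ by Lemma 3.3(1). Lemma 4.1 yields $\mathbb EX\le3+5\delta hT\le13$, so $\mathbb P(X>B)\le1/8$.

Suppose that $X\le B$. Then $y_\kappa$ is safe by (4.2), and hence $\kappa=T$. The mean of the $T$ gradient norms in (4.2) is at most $B\delta$. Except with probability $1/8$, the norm with index $k^*$ is therefore at most $8B\delta=\varepsilon/(2A\sigma)$, and Lemma 3.2 applies.

Finally, by Lemma 4.2 and Markov's inequality, the budget is exceeded before time $\kappa$ with probability at most $1/8$. The three failure probabilities sum to at most $3/8$. □

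**Theorem 4.1.** *Under Assumption 2.1 with $N\ge1$, Algorithm 3.2 terminates almost surely, and its output always satisfies (1.2). The expected number of evaluations is $O(\sqrt m\,N+m\sqrt N)$.*

*Proof.* Correctness follows from Lemma 2.1(3) and the stopping tests. Each step of steepest descent in Step 0 raises every slack by at least $\varepsilon^2/2$. Thus Step 0 costs $O(m/\varepsilon)$ evaluations. Unless it stops the algorithm, it ends with $P_\varepsilon(x)=0$.

By Lemma 3.1(1), every trial starts with $P_\sigma(x)\le2$, and a scale $\sigma\ge1$ is never doubled. All scales are therefore of the form $\sigma=2^l\varepsilon<2$ with $l\ge0$. By Lemma 4.3, each scale takes at most $8/5$ trials in expectation. A trial and its test cost $O(E_\sigma)$, since $m\le E_\sigma$.

Now $\nu^{1/4}\le\sigma^{1/3}+(\varepsilon/\sigma)^{1/4}$. Over these scales, both $\sum\sigma^{1/3}$ and $\sum(\varepsilon/\sigma)^{1/4}$ are bounded geometric sums. Hence

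$$\sum_\sigma E_\sigma=O\big(\sqrt m\,\varepsilon^{-2}+m\,\varepsilon^{-1}\big),$$

and $\varepsilon^{-2}=2N$ in the present normalization. □

**Remark 4.1.** The proof uses the lower bounds on the objectives only through (3.1). It thus covers any problem with globally Lipschitz gradients and compact $\mathcal L$, once $\Delta$ is chosen to bound all $s_i$ and $\|\nabla f_i\|^2/(2L)$ on $\mathcal L$. It also covers the cones in [1], whose dual has generators $\lambda^1,\dots,\lambda^q$. In that case one applies it to the $q$ functions $\langle\lambda^i,F\rangle$ and counts their evaluations.

## 5. Lower bounds

Call $x$ a *relaxed solution* if $\omega_F(x)\le\varepsilon$ and $f_i(x)\le f_i(x_0)+\Delta/40$ for all $i$. The lower bounds are proved for this easier task, to which the scaling argument of Section 2.2 also applies. The symbols in this section are independent of those in Sections 3 and 4.

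### 5.1. Hiding the coordinates

We adapt the method of Carmon et al. [6], in which coordinates can be discovered only in a prescribed order and a bounded radial map controls large queries.

For $S\subseteq[D]$, let $\Pi_S\colon\mathbb R^D\to\mathbb R^D$ set the coordinates outside $S$ to zero, and let

$$\mathcal O(S)=\{\xi\in\mathbb R^D\mid|\xi_l|<1/2\text{ for all }l\notin S\}.$$

A *disclosure rule* assigns a set $S(\mathbf i)\subseteq[D]$ to each finite sequence $\mathbf i$ of indices in $[m]$, in such a way that extending the sequence never shrinks the set.

**Definition 5.1.** A $C^\infty$ map $g\colon\mathbb R^D\to\mathbb R^m$ with a disclosure rule is an *$(\ell,T,\eta)$-chain* if the following hold.

(C1) $\|\nabla^2g_i\|\le\ell$ and $g_i\ge g_i(0)-40T$ for every $i$.

(C2) $g_i(\xi)=g_i(\Pi_{S(\mathbf i,i)}\xi)$ for all $\mathbf i$, all $i$ and all $\xi\in\mathcal O(S(\mathbf i))$.

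(C3) If $S(\mathbf i)\ne[D]$, $\xi\in\mathcal O(S(\mathbf i))$ and $g_i(\xi)\le g_i(0)+T$ for every $i$, then $\omega_g(\xi)\ge\eta$.

For an injection $\iota\colon[D]\to[n]$ and $R>0$, define $F^{g,\iota}$ by

$$f_i(x)=g_i(\xi(x))+\frac{41T\|x\|^2}{R^2},\qquad\xi(x)_l=\rho(x)_{\iota(l)},\qquad\rho(x)=\frac x{\sqrt{1+\|x\|^2/R^2}}. \tag{5.1}$$

In the *masked run* of a deterministic algorithm, the $k$th query $(i_k,x_k)$ is answered using (5.1) with $g_{i_k}$ replaced by $g_{i_k}\circ\Pi_{S(i_1,\dots,i_k)}$. The masked run is *complete* if it discloses all $D$ coordinates.

**Lemma 5.1.** *Let $\mathcal G$ be a finite family of $(\ell,T,\eta)$-chains on $\mathbb R^D$, and let $Q\ge0$ be an integer. Set $x_0=0$, $L=8\ell$, $\Delta=40T$ and $\varepsilon=\eta/4$, so that $N=5120\,\ell T/\eta^2$. There exist $R$ and $n$ with the following properties.*

(1) *Every $F^{g,\iota}$ with $g\in\mathcal G$ satisfies Assumption 2.1.*

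(2) *Fix a deterministic algorithm making at most $Q$ queries. For at least $9/10$ of the injections $\iota$, it fails to return a relaxed solution of $F^{g,\iota}$ for every $g\in\mathcal G$ whose masked run is incomplete.*

*Proof.* Direct differentiation gives $\|J\rho\|\le1$ and $\|\nabla^2\langle w,\rho\rangle\|\le6\|w\|/R$ for every $w$. Also $\|\rho\|\le R$. Hence

$$\|\nabla^2f_i\|\le\ell+\frac{6(\|\nabla g_i(0)\|+\ell R)}R+\frac{82T}{R^2}.$$

Choose $R$ so large that this is at most $8\ell$ for all $i$ and all $g\in\mathcal G$, and that $82T/R<\eta/12$. Together with (C1), this proves (1).

Fix $g$ and draw $\iota$ uniformly. In the masked run, write $S_k=S(i_1,\dots,i_k)$ and regard the output as one more query point. The first $k$ answers use only the values of $\iota$ on $S_k$, and they determine $x_{k+1}$. Conditionally on the values used so far, each remaining $\iota(l)$ is uniform on at least $n-D$ positions. At most $4R^2$ coordinates of $\rho(x_{k+1})$ have absolute value at least $1/2$. Therefore

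$$\mathbb P\big(\xi(x_{k+1})\notin\mathcal O(S_k)\big)\le\frac{4R^2D}{n-D}.$$

Choose $n$ so large that $|\mathcal G|(Q+1)$ times this bound is at most $1/10$. For at least $9/10$ of the injections, we then have $\xi(x_{k+1})\in\mathcal O(S_k)$ for all $k$ and all $g$. The sets $\mathcal O(S_k)$ are open, so by (C2) the masked and true functions agree near each query point. By induction, the masked run is the true run.

Suppose that this run is incomplete and that its output $x$ satisfies $f_i(x)\le f_i(0)+T$ for all $i$. Then $g_i(\xi(x))\le g_i(0)+T$, and $\|x\|\le R$ by (C1). On this ball, the singular values of $J\rho$ are at least $2^{-3/2}>1/3$. By (C3),

$$\omega_F(x)\ge\eta/3-82T/R>\eta/4 .$$

Thus $x$ is not a relaxed solution. □

Both constructions below use the same functions of one variable. Fix a nondecreasing $C^\infty$ function $\gamma$ with $\gamma=0$ on $(-\infty,1/2]$ and $\gamma=1$ on $[3/4,\infty)$. For $a>0$, put

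$$\varphi(r)=\int_0^r\gamma(u)\,du,\qquad c_a(r)=\int_0^r\Big[1-\gamma\Big(\frac{|u|}{2a}\Big)\Big]du,\qquad\Psi=2+c_1 .$$

The ramp $\varphi$ is nonnegative and $1$-Lipschitz, and $r-3/4\le\varphi(r)\le\max\{r-1/2,0\}$. The clipping function $c_a$ is the identity on $[-a,a]$, and its derivative vanishes for $|r|\ge3a/2$. Moreover,

$$|c_a(r)|\le\min\{|r|,3a/2\},\qquad0\le c_a'\le1,\qquad|c_a''|=O(1/a).$$

In particular, $0\le\Psi\le4$, and $\Psi'=1$ on $[-1,1]$.

### 5.2. A chain with guarded links

In the first construction, all objectives gain from increasing a variable $a_t$. Those in a set $B_t$ also incur a penalty, unless a hidden variable $z_t$ increases with it. The next link opens only when $z_t$ has moved.

Let $\beta\ge2$ and $B_1,\dots,B_T\subseteq[m]$. Assume that some probability measure $\mu$ on $[m]$ satisfies

$$\beta\,\mu(B_t)\ge2,\qquad t=1,\dots,T. \tag{5.2}$$

For $\xi=(a,z)\in\mathbb R^T\times\mathbb R^T$, with the convention $z_0=1$, define

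$$X=\sum_{t=1}^T\varphi\big(a_t+2\gamma(z_{t-1})\big),\qquad V=-c_{13T}(X)+\sum_{t=1}^T\big[\varphi(-a_t)+\varphi(-z_t)\big],$$

$$g_i=V+\beta\sum_{t\colon i\in B_t}\varphi\big(a_t-\Psi(z_t)\big). \tag{5.3}$$

Divide a sequence of queries into consecutive stages $1,\dots,T$. Stage $t$ ends with its first query whose index lies in $B_t$. Initially nothing is disclosed. Every query in stage $t$ discloses $a_t$, and the query that ends the stage also discloses $z_t$.

**Lemma 5.2.** *Under (5.2), the map (5.3) is an $(O(\beta),T,1/\sqrt2)$-chain.*

*Proof.* The summands of $X$ involve disjoint sets of variables and have bounded first and second derivatives. Hence $\|\nabla X\|^2=O(T)$ and $\|\nabla^2X\|=O(1)$, so $\|\nabla^2V\|=O(1)$. The penalty terms in (5.3) involve the disjoint pairs $(a_t,z_t)$ and contribute $O(\beta)$. Also $g_i(0)\le0$ and $g_i\ge-20T$. This proves (C1).

Before a query in stage $t$, the variable $z_t$ and all $a_s,z_s$ with $s>t$ are undisclosed. When they lie in $(-1/2,1/2)$, all summands with index $s>t$ vanish, and so does $\varphi(-z_t)$. Among these variables, $g_i$ can then depend only on $z_t$, and only if $i\in B_t$. This proves (C2).

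For (C3), note that $\varphi(a_t-\Psi(z_t))\ge\varphi(a_t+2\gamma(z_{t-1}))-6$. By (5.2),

$$\sum_i\mu(\{i\})\,g_i\ge-X+2(X-6T)=X-12T .$$

Under the hypotheses of (C3), all $g_i\le T$. Thus $X\le13T$ and $c_{13T}'(X)=1$.

The variable $z_T$ is undisclosed, so there is a first $t\ge1$ with $z_t<1$. For this $t$ we have $\gamma(z_{t-1})=1$. Every term of $V$ is nonincreasing in every variable.

If $z_t\le-1$, increasing $z_t$ decreases every $g_i$ at rate at least $1$. If $|z_t|<1$, increase $a_t$ and $z_t$ together at unit rate. The penalty terms stay constant, while $V$ decreases at rate at least $\gamma(a_t+2)+\gamma(-a_t)\ge1$. In both cases, Lemma 2.1(2) gives $\omega_g\ge1/\sqrt2$. □

**Theorem 5.1.** *There are absolute constants $c,N_0>0$ such that the following hold for $m\ge2$ and $N\ge N_0$, in a sufficiently large dimension and over the class of Assumption 2.1.*

(1) *A deterministic algorithm that always returns a relaxed solution needs at least $cmN$ evaluations in the worst case.*

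(2) *A randomized algorithm that returns a relaxed solution with probability at least $2/3$ on every instance needs at least $cm\sqrt N$ evaluations in the worst case.*

*Proof.* Fix $\iota$ and a deterministic algorithm. During stage $t$ of a masked run on (5.3), the variables $a_s$ with $s>t$ are replaced by zero, so the later penalty terms vanish identically. The answer to a query therefore depends on the sets $B_s$ only through $B_1,\dots,B_{t-1}$ and through whether its index lies in $B_t$. Consequently, until stage $t$ ends, its indices follow a sequence $I_t$ determined by $B_1,\dots,B_{t-1}$.

(1) Let $\beta=4$, and let $\mathcal G$ consist of all choices with $|B_t|\ge m/2$ for every $t$. The uniform measure satisfies (5.2). Suppose that the algorithm makes at most $mT/2$ queries, and choose $\iota$ as in Lemma 5.1(2).

Following the delaying strategy of [15], define $B_t$ successively as the complement of the set of the first $\lfloor m/2\rfloor$ entries of $I_t$. Every completed stage then has more than $m/2$ queries. The masked run is incomplete, so the algorithm fails.

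The parameter in Lemma 5.1 is $O(T)$. For $N\ge N_0$, we can choose $T=\Omega(N)$ so that this parameter is at most $N$. Scaling and monotonicity give (1).

(2) Let $\beta=2T$ and $B_t=\{i_t^*\}$, where $i_1^*,\dots,i_T^*$ are independent and uniform on $[m]$. Their empirical measure satisfies (5.2). Fix $\iota$ and the random seed of the algorithm.

Call a stage *short* if it is completed with at most $m/2$ queries. Given $i_1^*,\dots,i_{t-1}^*$, stage $t$ is short with probability at most $1/2$. The number of short stages is thus stochastically dominated by a binomial variable with parameters $T$ and $1/2$.

A complete run with at most $mT/4$ queries has more than $T/2$ short stages, which has probability at most $1/2$. Now average over the seed and a uniform $\iota$. By Lemma 5.1, the success probability is at most $1/2+1/10<2/3$. The same bound then holds on some fixed instance. The parameter in Lemma 5.1 is $O(T^2)$, so we can take $T=\Omega(\sqrt N)$. □

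### 5.3. A chain with shared links

The second construction spreads each link over many objectives. This principle also underlies the finite-sum bound in [14], and the gate that selects the current link is of the kind used by Arjevani et al. [18]. The additional device here is a system of opposed pairs of objectives, which rules out every convex combination of the gradients.

Let $q=\lfloor m/2\rfloor$, and let $T\ge\sqrt q$ be an integer. The variables are blocks $z_1,\dots,z_T\in\mathbb R^q$ and $y\in\mathbb R^q$. Put $\varrho(r)=\int_0^{|r|}\varphi(u)\,du$ and $b_0=1$, and define

$$b_t=\frac1q\sum_{i=1}^q\gamma(z_{t,i}),\qquad H(z)=\frac1q\sum_{t=1}^T\sum_{i=1}^q\big[\varrho(z_{t,i})-\gamma(b_{t-1})\Psi(z_{t,i})\big],$$

$$\alpha_t=\gamma(b_{t-1})\Big[1-\gamma\Big(8\sum_{s\ge t}b_s^2\Big)\Big],\qquad u_i(z)=\sum_{t=1}^T\alpha_t\,c_{\sqrt q}(z_{t,i}).$$

With $r_i=c_{7T}(y_i)-u_i(z)$, the objectives are

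$$g_i^\pm(z,y)=H(z)-\frac1q\sum_{l=1}^qr_l\pm2r_i,\qquad i\in[q]. \tag{5.4}$$

If $m$ is odd, one of them is repeated.

The variables $y$ are disclosed from the start. Each of the stages $1,\dots,T$ now consists of $\lceil q/4\rceil$ consecutive queries. A query to $g_i^\pm$ in stage $t$ discloses $z_{t,i}$, and the last query of the stage discloses all of $z_t$.

**Lemma 5.3.** *If $b_T<3/4$, then $\|\nabla H\|\ge1/(8\sqrt q)$, and $\|z_s\|\le18q\|\nabla H\|$ for every $s$.*

*Proof.* Writing $r=z_{t,i}$, we have

$$q\,\frac{\partial H}{\partial z_{t,i}}=\varrho'(r)-\gamma(b_{t-1})\Psi'(r)-\gamma'(b_t)\gamma'(r)\,\frac1q\sum_l\Psi(z_{t+1,l}), \tag{5.5}$$

where the last term is absent for $t=T$.

Let $t$ be the first index with $b_t<3/4$. Then $\gamma(b_{t-1})=1$, and more than $q/4$ coordinates of $z_t$ are below $3/4$. For each of them, (5.5) is at most $\varrho'(r)-\Psi'(r)$. This is at most $-3/4$ on $[-1,3/4]$, and at most $-\varphi(1)\le-1/4$ for $r\le-1$. The first estimate follows.

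In any block, if $|r|\ge2$, then (5.5) has absolute value $\varphi(|r|)\ge|r|/2$. Hence

$$\|z_s\|\le2\sqrt q+2q\|\nabla H\|\le18q\|\nabla H\|.\qquad\square$$

**Lemma 5.4.** *The map (5.4) is an $(O(q^{-1/2}),T,\Omega(q^{-1/2}))$-chain.*

*Proof.* We first verify (C1). The block averages $b_t$ and $\frac1q\sum_i\Psi(z_{t,i})$ are bounded. Their gradients have norm $O(q^{-1/2})$, and their Hessians are diagonal with entries $O(1/q)$. The $t$th summand of $H$ involves only two consecutive blocks, so $\|\nabla^2H\|=O(1/q)$.

As a function of $(b_1,\dots,b_T)$, the gate $\alpha_t$ has gradient and Hessian of norm $O(1)$. Different $b_s$ involve different blocks, so the chain rule gives

$$\|\nabla\alpha_t\|=O(q^{-1/2}),\qquad\|\nabla^2\alpha_t\|=O(1/q). \tag{5.6}$$

The support of $\alpha_t$ lies in $\{b_{t-1}\ge1/2,\ \sum_{s\ge t}b_s^2\le3/32\}$, and these closed sets are pairwise disjoint. Near any point, therefore, at most one gate is nonzero. It follows that

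$$|u_i|\le\tfrac32\sqrt q\le\tfrac32T,\qquad\|\nabla^2u_i\|=O(q^{-1/2}).$$

Also $|c_{7T}''|=O(q^{-1/2})$, so $\|\nabla^2g_i^\pm\|=O(q^{-1/2})$. Finally, $H\ge-4T$ and $|r_i|\le12T$, whence $g_i^\pm\ge-40T$. Since $g_i^\pm(0)=-2$, (C1) holds.

For (C2), consider a query in stage $t$. Before it, fewer than $q/4$ coordinates of $z_t$ are disclosed, and none of any later block. On the corresponding set $\mathcal O(S)$, every $b_s$ depends only on disclosed coordinates. Moreover, $b_t\le1/4$ and $b_s=0$ for $s>t$. Thus the later blocks contribute nothing, and $\alpha_t=\gamma(b_{t-1})$.

An undisclosed coordinate $z_{t,l}$ enters $H+\frac1q\sum_iu_i$ only through

$$\frac{\gamma(b_{t-1})}q\big[c_{\sqrt q}(z_{t,l})-\Psi(z_{t,l})\big]=-\frac{2\gamma(b_{t-1})}q,$$

which does not depend on it. The only other part of $g_i^\pm$ that involves $z$ is $\mp2u_i$. It depends only on disclosed coordinates and on $z_{t,i}$. This proves (C2).

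Under the hypotheses of (C3), we have $b_T\le1/4$, and all $g_i^\pm\le T$. Choosing the index and sign that maximize $\pm r_i$, we obtain

$$\max_i|r_i|\le2\max_i|r_i|-\frac1q\sum_lr_l\le T-H\le5T .$$

Therefore $|c_{7T}(y_i)|<7T$, and so $c_{7T}'(y_i)=1$ for every $i$.

Let $u=(u_1,\dots,u_q)^T$, and consider the direction $d=(d_z,d_y)$ given by

$$d_z=-\nabla H/\|\nabla H\|,\qquad d_y=Ju(z)\,d_z .$$

Every $r_i$ has derivative zero along $d$. Hence every objective has derivative $-\|\nabla H\|$ along $d$. Since at most one gate is nonzero near $z$, (5.6) and Lemma 5.3 give

$$\|d\|\le1+\|Ju(z)\|\le2+\max_s\|\nabla\alpha_s\|\,\|z_s\|=O(\sqrt q\,\|\nabla H\|).$$

Lemma 2.1(2) now yields $\omega_g=\Omega(q^{-1/2})$. □

**Theorem 5.2.** *There are absolute constants $c,N_0>0$ such that the following holds for $m\ge2$ and $N\ge N_0m$, in a sufficiently large dimension. A randomized algorithm that returns a relaxed solution with probability at least $2/3$ for every $F$ satisfying Assumption 2.1 needs at least $c\sqrt m\,N$ evaluations in the worst case.*

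*Proof.* For the chain (5.4), the parameter in Lemma 5.1 is at most $CT\sqrt q$, where $C$ is an absolute constant. Take $T=\lfloor N/(C\sqrt q)\rfloor$. If $N_0$ is large enough, then $T\ge\sqrt q$.

A masked run with fewer than $Tq/4$ queries is incomplete. Apply Lemma 5.1 to each random seed and average. On some instance $F^{g,\iota}$, an algorithm with fewer than $Tq/4$ queries succeeds with probability at most $1/10$. Finally, $Tq=\Omega(\sqrt m\,N)$. □

### 5.4. The optimal complexity

**Theorem 5.3.** *There is an absolute constant $N_0$ such that, in the model of Section 2.2, for all $m\ge2$ and $N=L\Delta/\varepsilon^2\ge N_0$,*

$$Q_{\rm det}=\Theta\Big(\frac{mL\Delta}{\varepsilon^2}\Big),\qquad Q_{\rm ran}=\Theta\Big(\frac{\sqrt m\,L\Delta}{\varepsilon^2}+\frac{m\sqrt{L\Delta}}{\varepsilon}\Big).$$

*The same estimates hold for finding a relaxed solution.*

*Proof.* The deterministic estimate follows from (2.1) and Theorem 5.1(1).

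For the randomized upper bound, stop Algorithm 3.2 at three times the bound on its expected cost in Theorem 4.1, and apply Markov's inequality. For $N\ge N_0m$, the lower bound follows from Theorems 5.1(2) and 5.2. For $N<N_0m$, we have $\sqrt m\,N\le\sqrt{N_0}\,m\sqrt N$, so Theorem 5.1(2) suffices. □

**Remark 5.1.** The instances (5.1) are infinitely differentiable and have compact level sets, so they satisfy the assumptions of [1]. In the proof of Lemma 5.1, the masked and true functions agree near every query point. The lower bounds therefore persist if an evaluation returns all derivatives of the chosen objective.

## 6. Conclusions

For smooth objectives that are bounded below, in unrestricted dimension, the cost of reaching an approximately critical point without worsening any objective is determined up to absolute constants. Deterministic methods must pay the full factor $m$, as steepest descent does. Randomization saves a factor of order $\min\{\sqrt m,\sqrt N\}$, and no more. When $m\le N$, the randomized cost has the same order as that of finding a stationary point of one average of $m$ smooth functions. When $m\gg N$, the dominant cost is that of locating the objectives that are about to deteriorate.

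These are results about evaluation counts. The constants in Algorithm 3.2 are large, its inner iterates need not be monotone, and its arithmetic cost has not been optimized. A practical version of the method and the corresponding bounds in fixed dimension are left open.
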